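# A Short Regret Analysis of UCRL3 by Rescaling the Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

UCRL3 (Bourel et al., 2020) is an optimistic algorithm for average-reward reinforcement learning whose regret is governed by local diameters and local effective supports. Its analysis goes through an extended MDP, the gain of an optimistic model, and an episode-wise decomposition of the regret. We give a shorter proof of the same bound, constants included, that uses none of these. The idea is to multiply the planner's value function, in the analysis only, by a suitable number in $[0,1]$. Differences of the rescaled function are bounded by hitting times of the true MDP, whatever the planner did, and the stopping test then bounds the regret of a single step. The argument also avoids a span bound that the original proof borrows from UCRL2 and that support restriction leaves unjustified.

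## 1 Introduction

Consider a Markov Decision Process (MDP) with a set $\mathcal S$ of $S\ge2$ states and a set $\mathcal A$ of $A$ actions. At time $t$, a learner in state $s_t$ plays $a_t$, collects a reward $r_t\in[0,1]$ drawn from a law $\nu(s_t,a_t)$ with mean $\mu(s_t,a_t)$, and moves to $s_{t+1}\sim p_{s_t,a_t}$. Neither $\nu$ nor $p$ is known, and there are no resets. With $g^\star$ denoting the optimal average reward (gain), the regret is $\mathfrak R(T)=Tg^\star-\sum_{t\le T}r_t$.

Let $\tau(x,y)$ be the least expected time, over all policies, to reach $y$ from $x$, with $\tau(x,x)=0$. We assume that the diameter $D=\max_{x,y}\tau(x,y)$ is finite. Write $\mathcal K_{s,a}$ for the support of $p_{s,a}$, and $K=\max_{s,a}|\mathcal K_{s,a}|$.

**Definition 1 (Local quantities; Bourel et al., 2020).** The *local diameter* of $s$ and the *local effective support* of $(s,a)$ are
$$D_s=\max_{x,y\in\cup_a\mathcal K_{s,a}}\tau(x,y),\qquad L_{s,a}=\Big(\sum_x\sqrt{p_{s,a}(x)(1-p_{s,a}(x))}\Big)^2 .$$

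Put $W=\sum_{s,a}D_s^2L_{s,a}$ and $\Lambda_T=\log(6S^2A\sqrt{T+1}/\delta)$. The main theorem of Bourel et al. (2020) states that, with probability at least $1-4\delta$, UCRL3 satisfies for all $T\ge3$
$$\mathfrak R(T)\le\big(5\sqrt W+10\sqrt{SA}+2D\big)\sqrt{T\Lambda_T}+60DK(SA)^{2/3}T^{1/3}+\mathcal O\big(DS^2A\log^2(T/\delta)\big).\tag{1}$$
Their statement prints $W$ where their proof has $\sqrt W$. We obtain both versions.

**Contributions.** We prove (1) from classical concentration inequalities, with failure probability $2\delta$. The new step is a rescaling (Lemma 3). *Any* function on $\mathcal S$ can be shrunk so that its differences are bounded by $\tau$, in a way that preserves near-optimism. This one step provides the control by $D$, the control by $D_s$, and the comparison with $g^\star$. Only the last iteration of the planner is examined.

**Related work.** The proof of Bourel et al. (2020) follows that of UCRL2 (Jaksch et al., 2010), from which we keep the telescoping of values along the trajectory. Talebi et al. (2021) extend local diameters to factored MDPs, with a planner that does not restrict supports. Boone and Zhang (2024) and Zamir et al. (2026) reach minimax rates with different algorithms. We know of no other proof of (1) for UCRL3.

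The closest precedent for Lemma 3 is the inequality $h^\star(y)-h^\star(x)\le g^\star\tau(x,y)$ for the optimal bias (Bartlett and Tewari, 2009, Theorem 4). Span bounds for solutions of the Bellman inequalities appear in Lattimore and Szepesvári (2020, Chapter 38), and Cheung et al. (2020) apply such a bound to the output of extended value iteration. Bounding $g^\star$ by a Bellman residual goes back to Odoni (1969). What we add is the rescaling, which makes these facts usable when the planning error is itself proportional to the span.

Two smaller devices are also borrowed. We center the value function locally, as in Fruit et al. (2020). We sum over visits rather than episodes, as in Ouyang et al. (2017) and in one of the sums of Bourel et al. (2020).

**Notations.** For functions $q,f$ on $\mathcal S$, we write $qf=\sum_xq(x)f(x)$ and $\mathbb S(f)=\max f-\min f$. The symbol $\vee$ denotes a maximum. Episode $k$ starts at time $t_k$, and $N_k(s,a)$ is the larger of $1$ and the number of visits to $(s,a)$ before $t_k$. These visits yield the empirical mean reward $\widehat\mu$, reward variance $\widehat\sigma^2$, and next-state distribution $\widehat p$ of the pair. Under either usual normalization, $\widehat\sigma^2\le1/2$.

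## 2 Background: The UCRL3 Algorithm

Fix $\delta\in(0,1)$, and let $\delta'=\delta/(3SA(S+1))$, $\eta=1.12$,
$$\beta_n=\sqrt{\tfrac2n\big(1+\tfrac1n\big)\log\tfrac{\sqrt{n+1}}{\delta'}},\qquad \ell_n=\eta\log\frac{\log(n)\log(\eta n)}{\delta'\log^2\eta}.$$
Let $g(q)=\frac{1/2-q}{\log(1/q-1)}$, extended by continuity to $[0,1]$. Let $\underline g(q)$ equal $g(q)$ for $q<1/2$, and $q(1-q)$ otherwise.

**Confidence sets.** Consider a pair $(s,a)$ in episode $k$, and let $n=N_k(s,a)$. The reward set $c_k(s,a)$ consists of the points of $[0,1]$ whose distance to $\widehat\mu$ is at most
$$b=\max\Big\{\frac{\beta_n}2,\ \sqrt{\frac{2\widehat\sigma^2\ell_n}{n}}+\frac{7\ell_n}{3n}\Big\}.$$
Its largest element is $\mu^+(s,a)$. For $x\in\mathcal S$, the set $C_k(s,a,x)$ consists of those $q\in[0,1]$ satisfying
$$|\widehat p(x)-q|\le\sqrt{\frac{2q(1-q)\ell_n}{n}}+\frac{\ell_n}{3n},\tag{2}$$
$$-\beta_n\sqrt{g(q)}\le\widehat p(x)-q\le\beta_n\sqrt{\underline g(q)}.\tag{3}$$
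Finally, $\mathcal C_k(s,a)$ is the set of probability vectors in $\prod_xC_k(s,a,x)$.

**Support selection (NOSS).** Given $u:\mathcal S\to\mathbb R$, let $f=u-\min u$ and
$$\kappa=\frac{10\,\mathbb S(u)\,|\mathrm{supp}\,\widehat p\,|}{(\max N_k)^{2/3}}.$$
For $B\subseteq\mathcal S$, let $\overline f(B)$ be the maximum of $\sum_{x\in B}q(x)f(x)$ subject to $q(x)\in C_k(s,a,x)$ for $x\in B$ and $\sum_{x\in B}q(x)\le1$. NOSS starts from $\widetilde{\mathcal S}=\mathrm{supp}\,\widehat p\cup\arg\max f$. It adds states in decreasing order of $f$ until $\widetilde{\mathcal S}=\mathcal S$ or $\overline f(\mathcal S\setminus\widetilde{\mathcal S})<\min\{\kappa,\overline f(\widetilde{\mathcal S})\}$.

**Planning (EVI-NOSS).** Let $p^+_{s,a}$ maximize $qu$ over those $q\in\mathcal C_k(s,a)$ supported in $\widetilde{\mathcal S}$, and set
$$u'(s)=\max_a\{\mu^+(s,a)+p^+_{s,a}u\}.\tag{4}$$
Starting from $u=0$, the map $u\mapsto u'$ is iterated until
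$$\mathbb S(u'-u)\le\varepsilon_k:=1/\sqrt{t_k}.\tag{5}$$

**Episodes.** During episode $k$, the learner plays actions attaining the maximum in (4) at the last iteration. No pair is played more than $N_k(s,a)$ times in the episode, and the episode ends only after some pair has reached this number.

**Remark 1 (Conventions).** The original description needs to be made precise in four places.

1. The formula for $\ell_1$ is undefined, and we set $\ell_1=\ell_2$. Since $\ell_2>4$, this makes (2) vacuous for $n=1$. For an unvisited pair, the estimates are zero and all intervals are $[0,1]$.
2. We orient (3) as in Corollary 1 of Bourel et al. (2020). Their Section 3.1 exchanges $g$ and $\underline g$. This is a misprint: it would exclude a true value $1-\epsilon$ after one sample with probability $\epsilon$, for any $\epsilon<1/(1+\beta_1^2)$.
3. Their pseudo-code has the exponent $3/2$ in $\kappa$, and their text has $2/3$. Both are covered, since we only use the almost sure bound
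$$\kappa\le\theta_k\,\mathbb S(u),\qquad\theta_k:=10K/(\max N_k)^{2/3}.$$
4. Termination of EVI-NOSS is not studied there or here. Regret statements concern every horizon that the run reaches.

## 3 Analysis of UCRL3

This section states the ingredients of the analysis and then the regret bound. All proofs are in Appendices A–C.

### 3.1 Confidence Bounds

Let $\mathcal E$ be the event that $\mu(s,a)\in c_k(s,a)$ and $p_{s,a}\in\mathcal C_k(s,a)$ for all $k,s,a$.

**Lemma 1 (Coverage).** *We have $\mathbb P(\mathcal E)\ge1-\delta$.*

Call $h:\mathcal S\to\mathbb R$ *$\tau$-Lipschitz* if $h(y)-h(x)\le\tau(x,y)$ for all $x,y$. Such a function varies by at most $D$ on $\mathcal S$, and by at most $D_s$ on $\mathcal K_{s,a}$. The local quantities enter through the following lemma.

**Lemma 2 (Local width).** *Let $h$ be $\tau$-Lipschitz, $n=N_k(s,a)$, and $\zeta\ge\ell_n/n$. On $\mathcal E$, every $q\in\mathcal C_k(s,a)$ satisfies*
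$$(q-p_{s,a})h\le D_s\sqrt{2L_{s,a}\zeta}+4DS\zeta .$$

### 3.2 Near-Optimism by Rescaling

NOSS may discard a true successor that has not yet been observed, so the usual argument that value iterates are $\tau$-Lipschitz does not apply. We replace the iterate by a multiple of itself. For $u:\mathcal S\to\mathbb R$, define its largest Bellman residual in the *true* MDP:
$$G(u)=\max_{s,a}\{\mu(s,a)+p_{s,a}u-u(s)\}.$$

**Lemma 3 (Rescaling).** *For every $u:\mathcal S\to\mathbb R$, there is $\alpha\in[0,1]$ such that $\alpha G(u)=g^\star$ and $\alpha u$ is $\tau$-Lipschitz.*

For episode $k$, apply Lemma 3 to the function $u$ that passes the test (5), and set $h_k=\alpha u$. The learner never computes $h_k$. Note that $h_k$ is $\tau$-Lipschitz whether or not $\mathcal E$ holds. From now on, $p^+$ refers to this last iteration.

**Lemma 4 (One-step optimism).** *On $\mathcal E$, every pair $(s,a)$ played in episode $k$ satisfies*
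$$g^\star\le\mu^+(s,a)+p^+_{s,a}h_k-h_k(s)+\varepsilon_k+\theta_kD .$$

### 3.3 Regret Bound of UCRL3

Summing Lemma 4 along the trajectory gives the result.

**Theorem 1 (Regret of UCRL3).** *Let $\bar\ell_T=\ell_T\vee\Lambda_T$. With probability at least $1-2\delta$, for all $T\ge3$,*
$$\mathfrak R(T)\le\big(4\sqrt W+8\sqrt{SA}+D\big)\sqrt{T\bar\ell_T}+48DK(SA)^{2/3}T^{1/3}+15DS^2A\,\bar\ell_T\log(eT).\tag{6}$$
*On the same event, (1) holds for all $T\ge3$ with a universal constant in $\mathcal O(\cdot)$, and so does its version with $W$ in place of $\sqrt W$.*

Both $W$ and $SA$ are at most $\sum_{s,a}(D_s^2L_{s,a}\vee1)$. As $T\to\infty$, we therefore recover the rate
$$\mathcal O\Big(\Big[\sqrt{\textstyle\sum_{s,a}(D_s^2L_{s,a}\vee1)}+D\Big]\sqrt{T\log(\sqrt T/\delta)}\Big).$$

## 4 Comparison with the Original Analysis

The concentration tools are the same in both proofs. The remaining steps compare as follows.

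| Step | Bourel et al. (2020) | This paper |
|---|---|---|
| Global and local span | Non-stationary policies in an extended MDP with continuous actions | Lemma 3, in the true MDP |
| Optimism | Limiting matrices, the gain of the optimistic MDP, and its approximation by value iteration | The test (5), multiplied by $\alpha$ |
| Noise | Two martingales, with good and bad episodes | One martingale |
| Summation | Four sums over episodes | The $j$-th visit to a pair has $N_k\ge j/2$ |

Two steps of the original proof would need further justification, and neither is used here. First, it takes $\mathbb S(u)\le D$ from Jaksch et al. (2010), whose argument needs the true kernel to be available to the planner at every iteration. NOSS does not guarantee this. Second, it bounds one globally centered function by $D_s/2$ on the successors of every $s$. Hitting times bound only differences, so the centering has to be local, as in our proof of Lemma 2.

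## 5 Conclusion

We derived the regret bound of UCRL3 from a one-step inequality for a rescaled value function. The proof never looks at how the planner reached its last iterate. Theorem 1 therefore also holds with warm starts, or with any other method that finds a function passing (5).

## Appendix A. Concentration Inequalities

### A.1 Coverage

This subsection is standard. It uses the method of mixtures (Robbins, 1970) and peeling (see Maillard, 2019), as Bourel et al. (2020) do. Say that $Z$ has *proxy* $\sigma^2$ if $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\ge0$. We use three known facts.

**(F1) Proxies.** A centered variable with values in an interval of length $w$ has proxy $w^2/4$ (Hoeffding's lemma). If $X$ is Bernoulli with mean $q$, then $q-X$ has proxy $g(q)$ and $X-q$ has proxy $\underline g(q)$ (Kearns and Saul, 1998; Berend and Kontorovich, 2013).

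**(F2) Maximal Bernstein inequality.** If the $Z_i$ are i.i.d. and centered, with $|Z_i|\le1$ and variance $v$, then for $z>0$,
$$\mathbb P\Big(\max_{n\le m}\Big|\sum_{i\le n}Z_i\Big|>\sqrt{2mvz}+z/3\Big)\le2e^{-z}.$$
This is Theorem 2.10 of Boucheron et al. (2013), with Doob's inequality in place of Markov's.

**(F3) Mixture bound.** If each term of an adapted sequence $(Z_i)$ has proxy $\sigma^2>0$ given the past, then with probability at least $1-\rho$,
$$\sum_{i\le n}Z_i\le\sigma\sqrt{2(n+1)\log(\sqrt{n+1}/\rho)}\quad\text{for all }n.$$
Indeed, let $Y_n=\sigma^{-1}\sum_{i\le n}Z_i$. Then $M_n=\sqrt{2/\pi}\int_0^\infty e^{\lambda Y_n-\lambda^2(n+1)/2}\,d\lambda$ is a nonnegative supermartingale with $M_0=1$, so it stays below $1/\rho$ with probability at least $1-\rho$. When $Y_n\ge0$, integrating only over $\lambda\ge Y_n/(n+1)$ gives $M_n\ge e^{Y_n^2/(2(n+1))}/\sqrt{n+1}$.

**Proof of Lemma 1:** The successive rewards, and the successive next states, observed at a pair are initial segments of i.i.d. sequences. It suffices to control these sequences at all sample sizes $n\ge1$.

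For $\rho=\delta'$, the threshold in (F3) equals $\sigma n\beta_n$. By (F1) and (F3), the inequality $|\widehat\mu-\mu(s,a)|\le\beta_n/2$ thus fails for some $n$ with probability at most $2\delta'$.

Now fix $x$ and let $q=p_{s,a}(x)$. If $q\in\{0,1\}$, then $\widehat p(x)=q$ almost surely. Otherwise, the same argument shows that (3) fails for some $n$ with probability at most $2\delta'$.

Inequality (2) is vacuous for $n=1$. Every $n\ge2$ lies in a block $[\eta^j,\eta^{j+1})$ with $j\ge6$. Take $m=\lfloor\eta^{j+1}\rfloor$ and $z=\log(j(j+1)/\delta')$. On this block, $m\le\eta n$ and $\eta z\le\ell_n$. By (F2), inequality (2) fails somewhere in the block with probability at most $2\delta'/(j(j+1))$. These probabilities sum to $\delta'/3$.

Altogether, $\mathbb P(\mathcal E^c)\le SA(2+7S/3)\delta'\le\delta$. $\square$

### A.2 Width

**Proof of Lemma 2:** Write $p=p_{s,a}$. We first compare standard deviations, in a variant of a step of Bourel et al. (2020). Fix $x$, and let $\sigma^2=p(x)(1-p(x))$ and $\widetilde\sigma^2=q(x)(1-q(x))$. The map $z\mapsto z(1-z)$ is $1$-Lipschitz on $[0,1]$, and both $p(x)$ and $q(x)$ satisfy (2). Hence
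$$\widetilde\sigma^2-\sigma^2\le|q(x)-p(x)|\le\sqrt{2\zeta}\,(\sigma+\widetilde\sigma)+2\zeta/3.\tag{7}$$
Completing squares gives $(\widetilde\sigma-\sqrt{\zeta/2})^2\le(\sigma+\sqrt{\zeta/2})^2+2\zeta/3$, so $\widetilde\sigma\le\sigma+\sqrt{2\zeta}+\sqrt{2\zeta/3}$. Substituting in (7),
$$|q(x)-p(x)|\le\sqrt{8\zeta\,p(x)(1-p(x))}+4\zeta .$$
The square root vanishes outside $\mathcal K_{s,a}$. Let $m$ be the midpoint of the range of $h$ on $\mathcal K_{s,a}$. Then $|h-m|\le D_s/2$ on $\mathcal K_{s,a}$, and $|h-m|\le D$ everywhere. As $q$ and $p$ have the same mass,
$$(q-p)h=(q-p)(h-m)\le\tfrac{D_s}2\sqrt{8\zeta L_{s,a}}+4DS\zeta.\qquad\square$$

## Appendix B. Extended Value Iteration

**Proof of Lemma 3:** Write $G=G(u)$. For every pair,
$$\mu(s,a)+p_{s,a}u-u(s)\le G.\tag{8}$$
Summing (8) along a trajectory shows that any policy collects at most $nG+\mathbb S(u)$ in expectation over $n$ steps. Hence $0\le g^\star\le G$. Take $\alpha=g^\star/G$, or $\alpha=0$ if $G=0$, and let $h=\alpha u$.

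Since $\mu\ge0$, multiplying (8) by $\alpha$ gives $p_{s,a}h-h(s)\le g^\star\le1$. Thus $h(s_t)-t$ is a supermartingale with bounded increments under every policy. Start at $x$, follow a policy attaining $\tau(x,y)$, and stop on reaching $y$. Optional stopping yields $h(y)-h(x)\le\tau(x,y)$. $\square$

**Proof of Lemma 4:** Let $u,u'$ be as in (5).

*Cost of the support restriction.* We claim that every pair satisfies
$$p_{s,a}u\le p^+_{s,a}u+\theta_k\mathbb S(u).\tag{9}$$

First, $C_k(s,a,x)$ is an interval containing $\widehat p(x)$, because the square roots in (2) and (3) are concave in $q$. Indeed, $g(q)=\frac12\int_0^1q^y(1-q)^{1-y}dy$ is concave, and $\underline g$ joins two concave functions at their common maximum, attained at $1/2$.

Write $p=p_{s,a}$. If $\widetilde{\mathcal S}=\mathcal S$, then $p$ is a candidate for $p^+_{s,a}$ and (9) is immediate. Otherwise, $\mathcal E$ and the exit condition of NOSS give
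$$0\le\sum_{x\notin\widetilde{\mathcal S}}p(x)f(x)\le\overline f(\mathcal S\setminus\widetilde{\mathcal S})<\kappa .$$
In particular $\kappa>0$, so the pair has been visited and $\widehat p$ is a probability vector supported in $\widetilde{\mathcal S}$.

Consider the vectors $p\mathbf 1_{\widetilde{\mathcal S}}$ and $(p\vee\widehat p)\mathbf 1_{\widetilde{\mathcal S}}$, with products taken coordinatewise. Each of their coordinates equals $p(x)$ or $\widehat p(x)$, so both lie in the box $\prod_xC_k(s,a,x)$. The first has mass at most $1$ and the second at least $1$. The segment between them therefore contains some $q\in\mathcal C_k(s,a)$ supported in $\widetilde{\mathcal S}$, with $q\ge p$ on $\widetilde{\mathcal S}$. Since $f\ge0$, we get $p^+_{s,a}f\ge qf\ge pf-\kappa$. As $u-f$ is constant, (9) follows.

*Rescaling.* Let $(s,a)$ be played in episode $k$. Using (9) and (4), then (5), and then the fact that $a$ is greedy,
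$$\begin{aligned}G(u)&\le\max(u'-u)+\theta_k\mathbb S(u)\\&\le u'(s)-u(s)+\varepsilon_k+\theta_k\mathbb S(u)\\&=\mu^+(s,a)+p^+_{s,a}u-u(s)+\varepsilon_k+\theta_k\mathbb S(u).\end{aligned}$$
Multiply by $\alpha$. The left side becomes $g^\star$. On the right, $u$ becomes $h_k$, the nonnegative terms $\mu^+(s,a)$ and $\varepsilon_k$ do not increase, and $\mathbb S(h_k)\le D$. $\square$

## Appendix C. Regret Analysis of UCRL3

**Proof of Theorem 1:** Consider a time $t$ in episode $k$, and write $(s,a)=(s_t,a_t)$. Define
$$\begin{aligned}Z_t&=\mu(s,a)-r_t+p_{s,a}h_k-h_k(s_{t+1}),\\ e_t&=\mu^+(s,a)-\mu(s,a)+(p^+_{s,a}-p_{s,a})h_k+\varepsilon_k .\end{aligned}$$
On $\mathcal E$, Lemma 4 reads
$$g^\star-r_t\le Z_t+e_t+\theta_kD+\big[h_k(s_{t+1})-h_k(s_t)\big].\tag{10}$$
We sum the four terms over $t\le T$. By the episode rule,
$$\text{each pair }(x,a')\text{ is visited at most }2N_k(x,a')\text{ times up to and including time }t.\tag{11}$$

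**Noise.** The history up to the choice of $a_t$ determines $h_k$. Given this history, $Z_t$ is centered and lies in an interval of length $D+1$, whether or not $\mathcal E$ holds. (Set $Z_t=0$ if time $t$ is never reached.) By (F1) and (F3), with probability at least $1-\delta$, for all $T$,
$$\sum_{t\le T}Z_t\le(D+1)\sqrt{\tfrac12(T+1)\log(\sqrt{T+1}/\delta)}\le(D+1)\sqrt{T\bar\ell_T}.$$
We work on the intersection of this event with $\mathcal E$. By Lemma 1, it has probability at least $1-2\delta$.

**Estimation error.** Let $n=N_k(s,a)$ and $\zeta=\bar\ell_T/n$. Since $n\le t_k\le T$ and $\bar\ell_T\ge4$, we have $\ell_n/n\le\zeta$, $\beta_n\le2\sqrt\zeta$, and $\varepsilon_k\le\frac12\sqrt\zeta$. Hence $\mu^+(s,a)-\mu(s,a)\le2b\le2\sqrt\zeta+5\zeta$. Lemma 2 and $DS\ge2$ now give
$$e_t\le\big(D_s\sqrt{2L_{s,a}}+\tfrac52\big)\sqrt\zeta+7DS\zeta .$$
If time $t$ is the $j$-th visit to $(s,a)$, then $\zeta\le2\bar\ell_T/j$ by (11). Let $n_{s,a}$ count the visits up to time $T$, so that $\sum_{s,a}n_{s,a}=T$. Using $\sum_{j\le m}j^{-1/2}\le2\sqrt m$ and $\sum_{j\le T}j^{-1}\le\log(eT)$, and then Cauchy–Schwarz,
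$$\begin{aligned}\sum_{t\le T}e_t&\le\sum_{s,a}\big(4D_s\sqrt{L_{s,a}}+5\sqrt2\big)\sqrt{n_{s,a}\bar\ell_T}+14DS^2A\,\bar\ell_T\log(eT)\\&\le\big(4\sqrt W+5\sqrt{2SA}\big)\sqrt{T\bar\ell_T}+14DS^2A\,\bar\ell_T\log(eT).\end{aligned}$$

**Support restriction.** Summing (11) over all pairs gives $t\le2SA\max N_k$, so $\theta_k\le10K(2SA/t)^{2/3}$. Since $\sum_{t\le T}t^{-2/3}\le3T^{1/3}$ and $30\cdot2^{2/3}<48$, the third term of (10) contributes at most $48DK(SA)^{2/3}T^{1/3}$.

**Telescoping.** The last term of (10) contributes at most $D$ per episode. Each completed episode doubles the visit count of some pair, or raises it from $0$ to $1$. Hence at most $1+SA(1+\log_2T)\le S^2A\log(eT)$ episodes start by time $T$, and the total is at most $DS^2A\log(eT)$.

Adding the four contributions and using $5\sqrt{2SA}+1\le8\sqrt{SA}$, which holds for $SA\ge2$, proves (6).

**From (6) to (1).** Let $T_0$ be a universal constant such that $\log(T)\log(\eta T)/\log^2\eta\le\sqrt{T+1}$ for all $T\ge T_0$. If $T\le T_0\vee S^2A$, the trivial bound $\mathfrak R(T)\le T$ is covered by the last term of (1).

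Otherwise, since $1/\delta'\le6S^2A/\delta$ and $S^2A<T$, we have $\bar\ell_T\le\eta\Lambda_T=\mathcal O(\log(T/\delta))$. The last term of (6) is then $\mathcal O(DS^2A\log^2(T/\delta))$. As $\sqrt\eta<1.06$, its first term is at most
$$\big(4.24\sqrt W+8.48\sqrt{SA}+1.06D\big)\sqrt{T\Lambda_T}.$$
This proves (1). Finally, $\sqrt W\le W+\frac14$ shows that this coefficient is also at most $5W+10\sqrt{SA}+2D$. $\square$
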